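# METRIC BLENDING: THE EXACT THRESHOLD FOR PRIVACY BUDGET MIXING IN EVERY NORM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under token-level differential privacy, an output of the exponential mechanism can be released at roughly half its nominal budget by mixing it with a noisier token. We ask how much of this saving survives under metric privacy, where protection is scaled by embedding distance. The answer is a packing constant $\kappa$ of the norm. With a suitable second token, an output drawn at budget $\varepsilon_2$ can be released with constant probability at any budget above $\kappa\varepsilon_2/2$. Below this threshold, no second token works for all vocabularies. We have $\kappa=\sqrt2$ for Euclidean embeddings and $\kappa=2$ for $\ell_1$, and inner-product utilities lower the Euclidean constant to $1$. In Euclidean space, we further simulate the whole exponential mechanism above the same threshold, with a KL error independent of the dimension and the vocabulary. Consequently, the optimal worst-case regret on $n$ tokens is $(\sqrt2+o(1))\ln n/\varepsilon$ for Lipschitz utilities and $(1+o(1))\ln n/\varepsilon$ for affine ones. The exponential mechanism and permute-and-flip have leading constant $2$ in both cases.

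## 1 INTRODUCTION

Prompt perturbation protects the input of a language model by randomizing its tokens, usually with the exponential mechanism (EM) of McSherry & Talwar (2007). PrivBlender (Anonymous, 2027) speeds this up by presampling tokens at budgets $\varepsilon_1<\varepsilon_2$ and tossing a coin between them online. The coin also saves budget. In one reported configuration, a token drawn at $\varepsilon_2=22$ is released with probability $0.953$ under a guarantee of $\varepsilon=14$. When $\varepsilon_1=0$, the release probability is still $1/2$ at $\varepsilon=\varepsilon_2/2$.

That analysis treats all pairs of tokens alike. However, SanText (Yue et al., 2021), the first mechanism to which it is applied, was designed for *metric* privacy, which the PrivBlender paper sets aside in a footnote. Does mixing save budget under this guarantee too, and how much?

There are three obstacles. (i) Mixing two EMs gives no worst-case amplification, even on a line, so the second token needs a new distribution. (ii) Volume arguments lose a factor exponential in the embedding dimension. (iii) Removing the uninformative outputs of a mixture requires renormalization, which is the source of EM's factor $2$ in the first place. We overcome these obstacles with the following contributions:

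1. **The threshold for every norm.** Mixing can multiply the usable budget by any factor below $2/\kappa$, and by no factor above it. Amplification is therefore possible precisely in the P-convex spaces of Kottman (1970). In Euclidean space, the best release probability vanishes like the square root of the distance to the threshold.
2. **A dimension-free simulation of EM.** In Euclidean space, we renormalize at arbitrarily small privacy cost. On every input token, the resulting $\varepsilon$-private mechanism matches the utility of EM at any fixed multiple of $\varepsilon$ below $\sqrt2\,\varepsilon$, up to an additive $O(1/\varepsilon)$.
3. **Sharp constants for private selection.** We determine the leading constant of the optimal worst-case regret in Euclidean space, and in every norm for mildly separated vocabularies.

Section 2 gives background and the key lemma. Section 3 states the mixing theorem, Section 4 the simulation theorem, and Section 5 their consequences for utility. All proofs are in the appendices.

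## 2 PRELIMINARIES

A vocabulary $\mathcal V$ is a finite set of at least two points in a real normed space $E$. We write $d(x,x')=\|x-x'\|$, and $\delta$ for the smallest distance between distinct tokens. For a mechanism $\mathcal M:\mathcal V\to\mathcal V$, we abbreviate $\Pr[\mathcal M(x)=y]$ to $\mathcal M(y|x)$.

### 2.1 Metric Differential Privacy

**Definition 1** (Chatzikokolakis et al., 2013). *A mechanism satisfies $\varepsilon$-metric local differential privacy ($\varepsilon$-MLDP) if, for all $x,x',y$,*
$$\mathcal M(y|x)\le e^{\varepsilon d(x,x')}\mathcal M(y|x').$$

Standard token-level DP is the case where all distinct tokens are at distance $1$.

### 2.2 Exponential Mechanism

**Definition 2** (McSherry & Talwar, 2007). *Let the utility $u$ satisfy $|u(x,y)-u(x',y)|\le d(x,x')$. The exponential mechanism is $\mathcal R^{\varepsilon}_{\rm EM}(y|x)\propto\exp(\varepsilon u(x,y)/2)$. It satisfies $\varepsilon$-MLDP.*

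All our utilities obey this Lipschitz condition, and none needs to be symmetric. SanText uses $u=-d$. A utility on $\ell_2$ is *affine* if $u(x,y)=\langle x,a_y\rangle+b_y$ with $\|a_y\|\le1$. Cosine similarity between unit embeddings is an example.

The factor $2$ in Definition 2 can be dropped when scores move monotonically, or when the normalizer is constant, as in the $K$-norm mechanism (Hardt & Talwar, 2010). Neither condition holds for a general vocabulary. The factor remains in the truncated EM for text (Carvalho et al., 2021) and in permute-and-flip (McKenna & Sheldon, 2020). Optimal mechanisms for a given instance can be found by linear programming (Bordenabe et al., 2014). Boedihardjo et al. (2024) relate optimal metric-private accuracy to packing numbers, up to constant factors in accuracy and budget. Our question concerns these constant factors.

### 2.3 Packing Constants and Envelopes

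Let $N_E(s)$ be the supremum of the sizes of subsets of the closed unit ball whose pairwise distances exceed $s$. Define
$$\kappa(E)=\inf\{s>0:N_E(s)<\infty\}\in[0,2].$$
This is the finite-set version of the packing constant of Kottman (1970), and $\kappa(E)<2$ is his *P-convexity*. The classical values, recalled in Appendix A.3, are
$$\kappa(\ell_q)=2^{\max\{1/q,\,1-1/q\}},\qquad 1\le q\le\infty.$$
A statement about $\ell_q$ holds uniformly over all embedding dimensions. By Dvoretzky's theorem, every infinite-dimensional space has $\kappa(E)\ge\sqrt2$.

We treat two settings together. In the **Lipschitz setting**, $E$ and $u$ are arbitrary and $\kappa:=\kappa(E)$. In the **affine setting**, $E=\ell_2$, $u$ is affine and $\kappa:=1$.

Let $P(y|x)\propto e^{u(x,y)}$ have finitely many outputs and any input set $\mathcal X\subseteq E$. Its *envelope* at rate $\gamma$, and the mass of that envelope, are
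$$F_\gamma(y|x)=\sup_{x'\in\mathcal X}P(y|x')e^{-\gamma d(x,x')},\qquad S_\gamma(x)=\sum_yF_\gamma(y|x).\tag{1}$$
This is the least function above $P$ whose logarithm is $\gamma$-Lipschitz in $x$. The same construction underlies McShane's extension and smooth sensitivity (McShane, 1934; Nissim et al., 2007). Our key observation is that its mass is bounded as soon as $\gamma>\kappa$.

**Lemma 1.** *Let $0<\eta\le1$ and $x\in\mathcal X$.*

*(a) In any normed space, $S_{s+\eta}(x)\le15N_E(s)/\eta$ for $0<s\le2$.*

*(b) In $\ell_2$, $S_{\kappa+\eta}(x)\le4/\sqrt\eta$, with $\kappa=\sqrt2$ for Lipschitz utilities and $\kappa=1$ for affine utilities.*

The proof is in Appendix A.1. Intuitively, each output picks the nearby input that favors it most. Only boundedly many of these inputs can be far from one another, and outputs that pick close inputs must share a normalizer.

## 3 PRIVACY AMPLIFICATION BY MIXING UNDER METRIC PRIVACY

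We first show that the mixture used by PrivBlender does not carry over.

**Proposition 1.** *Let $0\le\varepsilon_1\le\varepsilon<\varepsilon_2$ and $0<p\le1$. There is a vocabulary on the real line for which, with $u=-d$, the mixture $(1-p)\mathcal R^{\varepsilon_1}_{\rm EM}+p\mathcal R^{\varepsilon_2}_{\rm EM}$ is not $\varepsilon$-MLDP.*

We therefore allow the second token to come from any *companion* mechanism $\mathcal A$.

**Theorem 1 (Main Theorem).** *Fix either setting, and let $\varepsilon_2>0$ and $0<\theta<1$.*

*(i) Suppose $\theta>\kappa/2$, and put $\varepsilon_1=\theta\varepsilon_2$. There is a constant $C$, depending only on $\theta$ and the setting, with the following property. Every vocabulary and utility admit an $\varepsilon_1$-MLDP companion $\mathcal A\ge\mathcal R^{\varepsilon_2}_{\rm EM}/C$, and for every $\varepsilon\in[\varepsilon_1,\varepsilon_2]$ the mixture $(1-p)\mathcal A+p\mathcal R^{\varepsilon_2}_{\rm EM}$ is $\varepsilon$-MLDP with*
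$$p=\frac{e^{(\varepsilon-\varepsilon_1)\delta}-1}{e^{(\varepsilon-\varepsilon_1)\delta}-1+C\,(1-e^{-(\varepsilon_2-\varepsilon)\delta})}\ \ge\ \frac{\varepsilon-\varepsilon_1}{\varepsilon-\varepsilon_1+C(\varepsilon_2-\varepsilon)}.\tag{2}$$
*In $\ell_2$, one can take $C=8/\sqrt{2\theta-\kappa}$.*

*(ii) Suppose $\theta<\kappa/2$. For every $p>0$ there are a vocabulary and a utility for which no $\theta\varepsilon_2$-MLDP mechanism satisfies $\mathcal M\ge p\mathcal R^{\varepsilon_2}_{\rm EM}$. In the Lipschitz setting, one can take $u=-d$.*

*(iii) In $\ell_2$ with $u=-d$, the conclusion of (ii) also holds whenever $\theta\ge1/\sqrt2$ and $p>28\sqrt{2\theta-\sqrt2}$.*

Appendix B gives the proof and explains how (2) generalizes the formula of PrivBlender.

The companion is itself a mixture that gives EM weight $1/C$. Hence, for $1/\sqrt2\le\theta<1$, the best release probability $p^*$ achievable at budget $\theta\varepsilon_2$ on all Euclidean vocabularies satisfies
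$$\tfrac18\sqrt{2\theta-\sqrt2}\ \le\ p^*\ \le\ 28\sqrt{2\theta-\sqrt2}.$$
For well-separated tokens, (2) rises quickly to $1$. For example, if $\varepsilon_2\delta=100$, then $\theta=0.72$ gives $p>0.98$ at $\varepsilon=0.8\varepsilon_2$, in any Euclidean dimension.

## 4 SIMULATING EM FOR PROMPT PERTURBATION

The companion of Theorem 1 is computed from (1) in $O(|\mathcal V|^3)$ arithmetic operations. After presampling one token from it and one from EM, any target in $[\varepsilon_1,\varepsilon_2]$ is served by a single coin toss. However, this companion often returns a uniform token, which can be very costly in utility. The next theorem replaces it by one that is close to EM.

**Theorem 2.** *Fix either setting and $\kappa/2<\theta<1$. There is a constant $B$, depending only on $\theta$ and the setting, with the following property. Suppose that $E$ is Euclidean, or that $\varepsilon_2\delta\ge B$. Then for every utility there is a $\theta\varepsilon_2$-MLDP mechanism $\mathcal M\ge e^{-B}\mathcal R^{\varepsilon_2}_{\rm EM}$ such that*
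$$\mathrm{KL}\big(\mathcal M(x)\,\big\|\,\mathcal R^{\varepsilon_2}_{\rm EM}(x)\big)\le B\qquad\text{for all }x\in\mathcal V.$$

The proof is in Appendix C. The natural candidate is $F_\gamma/S_\gamma$, but the bounded function $S_\gamma$ may oscillate between nearby tokens. We show that, after the utilities are smoothed, it can change quickly only in directions where the log-normalizer $\psi$ of EM has substantial curvature. The proximal map of $\psi$ (Moreau, 1965) contracts these directions and barely expands any other. Applying it to the input makes normalization almost free.

The two theorems specialize as follows.

**SanText.** With Euclidean distance, the budget inside EM can be raised by any factor below $\sqrt2$. By Theorem 1(ii), mixing achieves no larger factor on all vocabularies.

**Cosine similarity.** With unit embeddings and Euclidean privacy, any factor below $2$ is available. The whole saving of PrivBlender survives.

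**Other norms.** In $\ell_q$, the limiting factor is $2^{\min\{1/q,1-1/q\}}$. In particular, $\ell_1$ and $\ell_\infty$ allow no dimension-free saving. For Lipschitz utilities, no infinite-dimensional norm allows a larger factor than $\ell_2$.

## 5 EVALUATION ON UTILITY

Our evaluation is analytical. The *regret* of $\mathcal M$ at $x$ is $\max_yu(x,y)-\mathbb E\,u(x,\mathcal M(x))$. Let $\mathrm{Opt}(n,\varepsilon)$ be the least bound on regret that $\varepsilon$-MLDP mechanisms can guarantee at all inputs, over all $n$-token vocabularies and utilities of the setting. The mechanism may depend on the vocabulary and utility. For non-Euclidean $E$, we restrict this definition to vocabularies with $\varepsilon\delta\ge\ln\ln n$.

**Theorem 3.** *Fix either setting.*

*(i) For $1\le c<2/\kappa$ there is a constant $B'$, depending only on $c$ and the setting, with the following property. If $E$ is Euclidean or $\varepsilon\delta\ge B'$, then some $\varepsilon$-MLDP mechanism satisfies*
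$$\mathbb E\,u(x,\mathcal M(x))\ge\mathbb E\,u(x,\mathcal R^{c\varepsilon}_{\rm EM}(x))-B'/\varepsilon\qquad\text{for all }x.$$

*(ii) As $n\to\infty$, $\mathrm{Opt}(n,\varepsilon)=(\kappa+o(1))\ln n/\varepsilon$.*

The requirements in (i) are linear in $\mathcal M$, so such a mechanism can be found by a linear program with $|\mathcal V|^2$ variables. Appendix D proves Theorem 3 and the baseline entries of Table 1. It also shows that calibrating EM to its exact privacy loss on each instance does not improve its entries.

Table 1: Leading coefficient of $\ln n/\varepsilon$ in the worst-case regret on Euclidean vocabularies.

| Mechanism | Lipschitz utilities | Affine utilities |
|---|---|---|
| Exponential mechanism | $2$ | $2$ |
| Permute-and-flip | $2$ | $2$ |
| This paper (optimal) | $\sqrt2$ | $1$ |

## 6 CONCLUSION

Under metric privacy, the saving from budget mixing is governed by how well the unit ball can be packed. In Euclidean space, the same threshold governs the simulation of EM and the optimal regret of private selection.

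We have not measured the gain on real vocabularies. The constant $B$ that we prove is large: in $\ell_2$ it is $\exp(O(\eta^{-1}\ln(2/\eta)))$, where $\eta=2\theta-\kappa$. We leave open whether Theorem 2 needs separation outside Euclidean space. Finally, Theorem 3(ii) is sharp for classes of utilities. For the single utility $u=-d$ with every token available as an output, we determine the mixing threshold, but prove only the upper bound $\sqrt2$ on the Euclidean regret constant.

## REFERENCES

Anonymous. PrivBlender: Efficient differentially private prompt perturbation via budget mixing. Under review at ICLR, 2027.

M. Boedihardjo, T. Strohmer, and R. Vershynin. Metric geometry of the privacy-utility tradeoff. arXiv:2405.00329, 2024.

N. Bordenabe, K. Chatzikokolakis, and C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. In *CCS*, 2014.

R. S. Carvalho, T. Vasiloudis, and O. Feyisetan. TEM: High utility metric differential privacy on text. arXiv:2107.07928, 2021.

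K. Chatzikokolakis, M. Andrés, N. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. In *PETS*, 2013.

M. Hardt and K. Talwar. On the geometry of differential privacy. In *STOC*, 2010.

C. A. Kottman. Packing and reflexivity in Banach spaces. *Trans. Amer. Math. Soc.*, 150, 1970.

J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.*, 55, 1986.

T. Leinster and M. Meckes. Maximizing diversity in biology and beyond. *Entropy*, 18, 2016.

R. McKenna and D. Sheldon. Permute-and-flip: A new mechanism for differentially private selection. In *NeurIPS*, 2020.

E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.*, 40, 1934.

F. McSherry and K. Talwar. Mechanism design via differential privacy. In *FOCS*, 2007.

J.-J. Moreau. Proximité et dualité dans un espace hilbertien. *Bull. Soc. Math. France*, 93, 1965.

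K. Nissim, S. Raskhodnikova, and A. Smith. Smooth sensitivity and sampling in private data analysis. In *STOC*, 2007.

J. H. Wells and L. R. Williams. *Embeddings and Extensions in Analysis*. Springer, 1975.

X. Yue, M. Du, T. Wang, Y. Li, H. Sun, and S. S. M. Chow. Differential privacy for text analytics via natural text sanitization. In *Findings of ACL*, 2021.

## A PROOFS AND ANALYSES

We write $H$ for Shannon entropy and use the Gibbs variational principle: for every distribution $\pi$ on a finite set,
$$\ln\sum_ye^{f(y)}\ge H(\pi)+\mathbb E_\pi f,\quad\text{with equality for }\pi\propto e^f.\tag{3}$$

### A.1 Proof of Lemma 1

*Proof.* Fix $x$ and let $Z(z)=\sum_ye^{u(z,y)}$. For each output $y$, choose any $x_y\in\mathcal X$, and put
$$r_y=d(x,x_y),\qquad t_y=P(y|x_y)e^{-\gamma r_y}.$$
It suffices to bound $\sum_yt_y$ uniformly over these choices.

**(a)** Let $\gamma=s+\eta$. For $j\ge1$, let $A_j=\{y:j-1\le r_y<j\}$. Join $y,y'\in A_j$ by an edge if $d(x_y,x_{y'})\le sj$. The points $x_y$ lie in a ball of radius $j$, so independent sets in this graph have size at most $N_E(s)$.

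Let $w_y=e^{u(x_y,y)}$, and let $W_y$ be the total weight of $y$ and its neighbors. The Lipschitz condition gives $Z(x_y)\ge e^{-sj}W_y$, so $P(y|x_y)\le e^{sj}w_y/W_y$.

Give each vertex an independent exponential clock of rate $w_y$. The vertices that ring before all their neighbors form an independent set, which contains $y$ with probability $w_y/W_y$. Thus $\sum_{y\in A_j}w_y/W_y\le N_E(s)$. (This is the weighted Caro–Wei bound; see also Leinster & Meckes, 2016, Section 9.) It follows that
$$\sum_yt_y\le N_E(s)\sum_{j\ge1}e^{sj-(s+\eta)(j-1)}\le\frac{e^2N_E(s)}{1-e^{-\eta}}\le\frac{15N_E(s)}\eta.$$

**(b)** Let $\gamma=\kappa+\eta$. For $j\ge0$, now let $A_j=\{y:j^2\le r_y<(j+1)^2\}$. Fix a nonempty $A_j$, let $m_j=\sum_{y\in A_j}t_y$, and let $\pi(y)=t_y/m_j$ on $A_j$. Draw $Y,Y'$ independently from $\pi$, and set $X=x_Y$, $X'=x_{Y'}$ and $r=r_Y$. Applying (3) to $\ln Z(X)$ gives
$$\ln m_j=\mathbb E\ln t_Y+H(\pi)\le\mathbb E\,u(X,Y)-\mathbb E\,u(X,Y')-\gamma\,\mathbb Er.\tag{4}$$

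The pairs $(X,Y')$ and $(X',Y)$ have the same law. So the difference of utilities in (4) is at most
$$\mathbb E\|X-X'\|\le\big(2\,\mathbb E\|X-\mathbb EX\|^2\big)^{1/2}\le\sqrt2\,(\mathbb Er^2)^{1/2}.$$
For affine $u$, the difference equals $\mathbb E\langle X-x,\,a_Y-\mathbb Ea_Y\rangle\le(\mathbb Er^2)^{1/2}$. In both cases it is at most $\kappa(\mathbb Er^2)^{1/2}$.

Let $\mu=\mathbb Er\ge j^2$. Since $(r-j^2)((j+1)^2-r)\ge0$,
$$\mathbb Er^2\le(2j^2+2j+1)\mu-(j^2+j)^2=\mu^2+\mu-(\mu-j^2-j)^2\le(\mu+\tfrac12)^2.$$
Hence (4) gives $m_j\le e^{\kappa/2-\eta j^2}$, and
$$\sum_jm_j\le e^{1/\sqrt2}\Big(1+\frac{\sqrt\pi}{2\sqrt\eta}\Big)\le\frac4{\sqrt\eta}.\qquad\square$$

### A.2 Proof of Proposition 1

*Proof.* Take the tokens $t>2$ and $t-1$, together with $N$ distinct tokens in $[-1/N,0]$. For fixed $\beta\ge0$, as $N\to\infty$,
$$N\,\mathcal R^{2\beta}_{\rm EM}(t\,|\,t)\to e^{\beta t},\qquad N\,\mathcal R^{2\beta}_{\rm EM}(t\,|\,t-1)\to e^{\beta(t-2)}.$$
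The likelihood ratio of the mixture at output $t$ therefore tends to
$$\frac{(1-p)e^{\varepsilon_1t/2}+pe^{\varepsilon_2t/2}}{(1-p)e^{\varepsilon_1(t-2)/2}+pe^{\varepsilon_2(t-2)/2}}.$$
As $t\to\infty$, this tends to $e^{\varepsilon_2}>e^\varepsilon$, while the two inputs are at distance $1$. $\square$

### A.3 Packing Constants of $\ell_q$

The unit vectors are at mutual distance $2^{1/q}$. The normalized rows of a Hadamard matrix are at mutual distance $2^{1-1/q}$. This proves the lower bound on $\kappa(\ell_q)$ and settles $q\in\{1,\infty\}$.

Otherwise, let $\alpha=\min\{q,q/(q-1)\}$. For independent, identically distributed and finitely supported $X,X'$ in $\ell_q$, the interpolation inequality of Wells & Williams (1975) gives $\mathbb E\|X-X'\|^\alpha\le2\,\mathbb E\|X\|^\alpha$. Indeed, the map $X\mapsto X-X'$ has norm at most $\sqrt2$ on $L_2(\ell_2)$ and at most $2$ on $L_1(\ell_1)$ and $L_1(\ell_\infty)$. For $N$ points of the unit ball at mutual distances above $s$, we get $(1-1/N)s^\alpha\le2$. Thus $N$ is bounded when $s>2^{1/\alpha}$.

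## B PROOF AND INTERPRETATION OF THEOREM 1

We begin with a mixing rule that holds on any finite metric space.

**Lemma 2.** *Let $\varepsilon_1<\varepsilon_2$. If $\mathcal A$ is $\varepsilon_1$-MLDP, $P$ is $\varepsilon_2$-MLDP and $\mathcal A\ge P/C$, then $(1-p)\mathcal A+pP$ is $\varepsilon$-MLDP for $\varepsilon\in[\varepsilon_1,\varepsilon_2]$ and the $p$ in (2).*

*Proof.* Let $t=d(x,x')\ge\delta$. The assumptions give
$$P(y|x)-e^{\varepsilon t}P(y|x')\le(1-e^{-(\varepsilon_2-\varepsilon)t})\,P(y|x),$$
$$e^{\varepsilon t}\mathcal A(y|x')-\mathcal A(y|x)\ge(e^{(\varepsilon-\varepsilon_1)t}-1)\,P(y|x)/C.$$
So it suffices that
$$pC(1-e^{-(\varepsilon_2-\varepsilon)t})\le(1-p)(e^{(\varepsilon-\varepsilon_1)t}-1).$$
Equality holds at $t=\delta$. After division by $t$, the left side is nonincreasing in $t$ and the right side is nondecreasing, which proves the claim. The lower bound in (2) follows from $e^z-1\ge z\ge1-e^{-z}$. $\square$

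For the discrete metric and a symmetric utility, each function $u(x,\cdot)$ has range at most $1$. Then $\mathcal A=\mathcal R^{\varepsilon_1}_{\rm EM}$ and $P=\mathcal R^{\varepsilon_2}_{\rm EM}$ satisfy Lemma 2 with $\delta=1$ and $C=e^{(\varepsilon_2-\varepsilon_1)/2}$. With these values, (2) is exactly Theorem 1 of Anonymous (2027). Our task is to find a companion whose constant does not grow with the vocabulary or its diameter.

*Proof of Theorem 1.* Multiplying the embeddings and the utility by $\varepsilon_2/2$, we may assume $\varepsilon_2=2$. Write $P=\mathcal R^2_{\rm EM}$ and $\gamma=2\theta$.

**(i)** Since $\gamma>\kappa$, Lemma 1 with $\mathcal X=\mathcal V$ gives a constant $C$ with $S_\gamma\le C/2$. In general, use part (a) with any $s\in(\kappa,\gamma)$ such that $\gamma-s\le1$. In $\ell_2$, part (b) gives the stated value of $C$. Define
$$\mathcal A(y|x)=\frac{F_\gamma(y|x)}C+\Big(1-\frac{S_\gamma(x)}C\Big)\frac1{|\mathcal V|}.$$
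This is a probability distribution, and $\mathcal A\ge P/C$.

Both $F_\gamma(y|\cdot)$ and $S_\gamma$ have $\gamma$-Lipschitz logarithms. If $a=S_\gamma(x)/C\le b=S_\gamma(x')/C\le1/2$, then $a(1-a)\le b(1-b)$, so
$$1\le\frac{1-a}{1-b}\le\frac ba\le e^{\gamma d(x,x')}.$$
Both terms of $\mathcal A$ therefore satisfy the $\gamma$-MLDP inequality. Lemma 2 finishes the proof.

**(ii)** We use a packing argument in the style of Hardt & Talwar (2010). If $0\in\mathcal V$ and $\mathcal M\ge pP$ is $\gamma$-MLDP, then
$$1\ge\sum_{x\ne0}\mathcal M(x|0)\ge p\sum_{x\ne0}e^{-\gamma\|x\|}P(x|x).\tag{5}$$

In the Lipschitz setting, fix $s\in(\gamma,\kappa)$. For any $r$ and $N$, the ball of radius $r$ contains $N+1$ points at mutual distances above $sr$. At most one has norm at most $sr/2$. Keep $N$ points $x_1,\dots,x_N$ of larger norm, and take $\mathcal V=\{0,x_1,\dots,x_N\}$ and $u=-d$.

In the affine setting, take $s=1$, $x_i=re_i$, $u(x,x_i)=\langle x,e_i\rangle$ and $u(x,0)=0$.

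In both cases, $P(x_i|x_i)\ge1/(2+Ne^{-sr})$. For $N\ge e^{sr}$, (5) gives $p\le3e^{-(s-\gamma)r}$, which fails for large $r$.

**(iii)** Let $\eta=\gamma-\sqrt2\in[0,1)$ and $r_j=j^2$. The vocabulary consists of $0$ and a family of mutually orthogonal vectors, of which $N_j=\lceil Ne^{r_j/\sqrt2}\rceil$ have norm $r_j$, for $1\le j\le J$. A token $x$ of norm $r_j$ has
$$P(x|x)\ge\Big(2+\sum_{i=1}^JN_i\,e^{-\sqrt{r_i^2+r_j^2}}\Big)^{-1}.$$
Suppose that (5) holds for all $N$ and $J$. Letting $N\to\infty$ gives
$$1\ge p\sum_{j=1}^J\frac{e^{-\eta j^2}}{\sum_{i=1}^Je^{-g_{ij}}},\qquad g_{ij}=\sqrt{r_i^2+r_j^2}-\frac{r_i+r_j}{\sqrt2}.$$
Rationalizing,
$$g_{ij}\ge\frac{(r_i-r_j)^2}{4(r_i+r_j)}\ge\frac{(i-j)^2}4.$$
Each denominator is thus at most $1+2\sqrt\pi<5$, and so $p\sum_{j\ge1}e^{-\eta j^2}\le5$. For $\eta=0$, this forces $p=0$. For $\eta>0$, the sum is at least $\lfloor\eta^{-1/2}\rfloor/e\ge1/(2e\sqrt\eta)$, so $p\le10e\sqrt\eta<28\sqrt\eta$. $\square$

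## C PROOF OF THEOREM 2

Again assume $\varepsilon_2=2$ and write $P=\mathcal R^2_{\rm EM}$. Set
$$a=(2\theta-\kappa)/3,\qquad\gamma=\kappa+2a<2\theta.$$
Let $C_0$ be the bound on $S_{\kappa+a}$ supplied by Lemma 1.

**Step 1: The normalized envelope.** Let $Q(y|z)\propto e^{v_y(z)}$, where $v$ is any utility of the setting, defined on $\mathcal V$ or on a finite-dimensional Euclidean space. Let $F$ and $S$ be its envelope and mass at rate $\gamma$, and put $G=F/S$.

For fixed $z$, the supremum defining $F(y|z)$ is attained at some $z_y$. Write $r_y=\|z_y-z\|$. Since $F(y|z)e^{ar_y}\le F_{\kappa+a}(y|z)$, and since $Q$ is $2$-MLDP,
$$1\le S(z)\le C_0,\qquad\sum_yG(y|z)e^{ar_y}\le C_0,\qquad\frac{Q(y|z)}{C_0}\le G(y|z)\le e^{2r_y}Q(y|z).\tag{6}$$
Jensen's inequality then gives
$$\mathrm{KL}\big(G(z)\,\|\,Q(z)\big)\le2\sum_yG(y|z)r_y\le\frac2a\ln C_0.\tag{7}$$

For separated vocabularies, take $v=u$ on $\mathcal V$ and $\mathcal M=G$. By (6), $\ln S$ is $(\ln C_0)/\delta$-Lipschitz. Hence $\mathcal M$ is $2\theta$-MLDP once $\delta\ge(\ln C_0)/a$, and (6) and (7) prove the theorem in this case.

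From now on, $\mathcal V\subset\mathbb R^D$ is Euclidean and no separation is assumed. Choose $\tau\in(0,1)$ with $(\gamma+3\tau)/(1-\tau)\le2\theta$, and set
$$K=\frac1a\ln\frac{2C_0}\tau,\qquad L=\frac{e^{2K}}{\tau^2},\qquad\lambda=\frac\tau L.$$
These constants depend only on $\theta$ and $\kappa$, and $2\lambda K\le\tau$.

**Step 2: Smoothing the utilities.** We construct smooth functions $v_y$ on $\mathbb R^D$ with
$$\|\nabla v_y\|\le1,\qquad\|\nabla^2v_y\|_{\rm op}\le\lambda,\qquad|v_y(x)-u(x,y)|\le2/\lambda\ \text{ for }x\in\mathcal V.\tag{8}$$
In the affine setting, take $v_y=u(\cdot,y)$.

Otherwise, extend $u(\cdot,y)$ to a bounded $1$-Lipschitz function $f$, by McShane's extension followed by truncation. The theorem of Lasry & Lions (1986) states that, for bounded uniformly continuous $f$ on a Hilbert space, the function
$$g(z)=\sup_h\inf_{h'}\Big[f(z+h+h')+\frac\lambda4\|h'\|^2-\frac\lambda2\|h\|^2\Big]$$
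has a $\lambda$-Lipschitz gradient. Infima and suprema preserve Lipschitz constants, so $g$ is $1$-Lipschitz. The infimum lowers $f$ by at most $1/\lambda$, and the supremum raises the result by at most $1/(2\lambda)$. Mollifying $g$ at radius $1/\lambda$ yields (8).

Define $Q,F,S,G$ from these $v_y$ on all of $\mathbb R^D$. Let $\psi=\ln\sum_ye^{v_y}$, and let $\Sigma(z)$ be the covariance of $\nabla v_Y(z)$ for $Y\sim Q(z)$. Then
$$\|\nabla\psi\|\le1,\qquad\nabla^2\psi=\Sigma+\mathbb E\,\nabla^2v_Y\succeq\Sigma-\lambda I.\tag{9}$$

**Step 3: The covariance controls the normalizer.** We claim that for almost every $z$ and every vector $w$,
$$|\partial_w\ln S(z)|\le2e^K\sigma+2\tau\|w\|,\qquad\text{where }\sigma^2=w^\top\Sigma(z)w.\tag{10}$$

By Rademacher's theorem, we may fix a point $z$ where all the functions $\ln F(y|\cdot)$ are differentiable. The function $z'\mapsto\ln F(y|z')-\ln Q(y|z'+z_y-z)$ is at least $-\gamma r_y$, with equality at $z'=z$. Therefore
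$$\partial_w\ln F(y|z)=(\partial_w\ln Q)(y|z_y).$$
Also, $\partial_w\ln S(z)=\sum_yG(y|z)\,\partial_w\ln F(y|z)$. We split this sum according to $r_y$.

The outputs with $r_y>K$ have $G$-mass at most $C_0e^{-aK}=\tau/2$, by (6). Each has $|\partial_w\ln F|\le2\|w\|$. Together they contribute at most $\tau\|w\|$.

For the other outputs, put $c_y=\langle\nabla v_y(z)-\nabla\psi(z),w\rangle$, so that $\sum_yQ(y|z)c_y^2=\sigma^2$. We have
$$(\partial_w\ln Q)(y|z_y)=\langle\nabla v_y(z_y),w\rangle-\sum_{y'}Q(y'|z_y)\langle\nabla v_{y'}(z_y),w\rangle.$$
If $r_y\le K$, evaluating these gradients at $z$ instead of $z_y$ changes the right side by at most $2\lambda K\|w\|\le\tau\|w\|$. Thus
$$|\partial_w\ln F(y|z)|\le|c_y|+\sum_{y'}Q(y'|z_y)|c_{y'}|+\tau\|w\|\le|c_y|+e^K\sigma+\tau\|w\|.$$
The last step uses Cauchy–Schwarz and $Q(\cdot|z_y)\le e^{2K}Q(\cdot|z)$. In the same way, (6) gives $\sum_{y:r_y\le K}G(y|z)|c_y|\le e^K\sigma$. Adding the contributions proves (10).

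**Step 4: Contracting the sensitive directions.** By (9), the function $\|z\|^2/2+L\psi(z)$ has Hessian
$$J(z)\succeq(1-\tau)I+L\Sigma(z).$$
It is smooth and strongly convex, so its gradient $z\mapsto z+L\nabla\psi(z)$ is a diffeomorphism of $\mathbb R^D$. Let $T$ be the inverse, which is the proximal map of $L\psi$. Then $\|T(x)-x\|\le L$. Our mechanism is
$$\mathcal M(y|x)=G(y\,|\,T(x)).$$

Let $\xi$ be a unit vector, $z=T(x)$, and $w=\partial_\xi T(x)=J(z)^{-1}\xi$. With $\sigma^2=w^\top\Sigma(z)w$,
$$(1-\tau)\|w\|^2+L\sigma^2\le\langle w,\xi\rangle\le\|w\|.$$
It follows that $\|w\|\le1/(1-\tau)$ and $L\sigma^2\le1/(4(1-\tau))$. By the choice of $L$, the second bound gives $2e^K\sigma\le\tau/(1-\tau)$.

Diffeomorphisms preserve null sets. So (10) shows that the Lipschitz function $\ln S\circ T$ has gradient of norm at most $3\tau/(1-\tau)$ almost everywhere, and hence has at most this Lipschitz constant. Moreover, $\ln F(y|T(\cdot))$ is $\gamma/(1-\tau)$-Lipschitz. Therefore $\mathcal M$ satisfies MLDP with budget $(\gamma+3\tau)/(1-\tau)\le2\theta$.

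**Step 5: Comparison with EM.** For $x\in\mathcal V$, (8) gives $|v_y(T(x))-u(x,y)|\le L+2/\lambda$. Hence
$$|\ln Q(y|T(x))-\ln P(y|x)|\le2L+4/\lambda.$$
Combining this with (6) and (7) proves both remaining claims, with $B=2L+4/\lambda+(2/a)\ln C_0$. $\square$

## D PROOF OF THEOREM 3 AND THE BASELINES

**Upper bounds.** Let $\mathcal M$ be given by Theorem 2 with $\varepsilon_2=\varepsilon/\theta$, and let $\beta=\varepsilon_2/2$. Fix $x$. Write $U$ and $H$ for the expected utility and the entropy of $\mathcal M(x)$. The KL bound reads
$$\ln\sum_ye^{\beta u(x,y)}-H-\beta U\le B.\tag{11}$$

For (i), choose $\theta\in(\kappa/2,1/c)$ and put $\beta'=c\varepsilon/2<\beta$. Let $U'$ and $H'$ be the expected utility and entropy of $\mathcal R^{c\varepsilon}_{\rm EM}(x)$. By (3), the logarithm in (11) is at least $H'+\beta U'$, and $H'+\beta'U'\ge H+\beta'U$. Hence $(\beta-\beta')(U'-U)\le B$. This proves (i) with $B'=\max\{B,\,2B/(1/\theta-c)\}$.

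For (ii), the logarithm in (11) is at least $\beta\max_yu(x,y)$, and $H\le\ln n$. The regret is therefore at most $2\theta(\ln n+B)/\varepsilon$. In non-Euclidean spaces, the separation needed by Theorem 2 holds for large $n$. Now let $n\to\infty$ and then $\theta\downarrow\kappa/2$. If $\kappa=2$, use EM itself, for which (11) holds with $\theta=1$ and $B=0$.

**Lower bound.** We may assume $\kappa>0$. Take the vocabulary from the proof of Theorem 1(ii), with $N=n-1$ and $r=(\ln N-\ln\ln N)/\varepsilon$. In the Lipschitz setting, fix any $s\in(0,\kappa)$ and let $u(x,x_i)=-d(x,x_i)$ and $u(x,0)=-sr$. In the affine setting, keep the utility used there, with $s=1$.

We have $\delta\ge sr/2$, so the separation condition holds for large $n$. On input $x_i$, every output other than $x_i$ has regret at least $sr$. Any $\varepsilon$-MLDP mechanism satisfies
$$\sum_i\mathcal M(x_i|x_i)\le e^{\varepsilon r}\sum_i\mathcal M(x_i|0)\le N/\ln N.$$
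Some input therefore has regret at least $(1-1/\ln N)sr=(s-o(1))\ln n/\varepsilon$. Letting $s\uparrow\kappa$ in the Lipschitz setting completes the proof. $\square$

**Baselines.** The regret of EM is at most $2\ln n/\varepsilon$, as shown above. The expected regret of permute-and-flip is never larger (McKenna & Sheldon, 2020).

For the matching bound, take $n$ tokens $x_i=re_i$ with $u(x,x_i)=\langle x,e_i\rangle$ and $r=2(\ln n-\ln\ln n)/\varepsilon$. Each incorrect output has regret $r$ and relative weight $\rho=(\ln n)/n$. EM is correct with probability $1/(1+(n-1)\rho)=o(1)$. Permute-and-flip is correct with probability
$$\mathbb E\,\frac1{1+\mathrm{Bin}(n-1,\rho)}\le\frac1{n\rho}=o(1).$$
Both have regret $(2-o(1))\ln n/\varepsilon$.

Finally, add the tokens $z=te_0$ and $z'=(t+1)e_0$, with $u(x,z)=\langle x,e_0\rangle=-u(x,z')$. On the inputs $x_i$, these are two more incorrect outputs. For $P\propto e^{\beta u}$,
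$$\frac{P(z'|z)}{P(z'|z')}\ge\frac{e^{2\beta}}{1+(n+1)e^{-\beta t}}.$$
For large $t$, $\varepsilon$-MLDP thus forces $\beta\le(1+o(1/\ln n))\,\varepsilon/2$. The regret of EM is then $(2-o(1))\ln n/\varepsilon$ even under exact calibration.
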